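# HORIZON-FREE REINFORCEMENT LEARNING WITH INFINITE-DIMENSIONAL TRANSITION CORES AND DEBIASED CONFIDENCE BALLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reinforcement learning (RL) in continuous spaces calls for flexible models of the dynamics. When the transition density is embedded in a tensor product of reproducing kernel Hilbert spaces (RKHSs), the RKHS-RL algorithm has a regret guarantee of $\tilde O(H\sqrt T)$ over $T$ steps with horizon $H$. The guarantee rests on a regularity condition whose relaxation was left open, and which forces both RKHSs to be finite-dimensional. We weaken the condition and sharpen the bound. Our algorithm has regret $\tilde O\big(k(d+k^2)\sqrt{HT}+\omega HT\big)$ for all $H$ and $T$. Here $k$ is the numerical dimension of the next-state densities, and the change in the features caused by changing the action lies within $\omega$ of a $d$-dimensional space. The part of the kernel that depends only on the state need only be bounded. The optimal rate $\tilde O(\sqrt{HT})$ is therefore attainable even with a Sobolev state kernel. For fixed $k$ and a fixed norm bound, we prove a lower bound that matches up to logarithms.

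## 1 INTRODUCTION

In reinforcement learning, an agent collects reward in an environment whose dynamics it has to discover. This is costly for two reasons: the dynamics may be complicated, and an action may have consequences far in the future.

Episodic Markov decision processes (MDPs) make both costs precise. Consider $N$ episodes of length $H$, so that $T=NH$, with rewards in $[0,1]$ and the same transition law at every step. A bandit with payoffs in $[0,H]$ already incurs regret of order $H\sqrt N=\sqrt{HT}$. A bound of this order that holds for all $H$ and $N$, up to logarithms, is called *horizon-free*.

In tabular MDPs this rate was reached for large $T$ by Azar et al. (2017), and in horizon-free form by Zhang et al. (2021). Horizon-free bounds are also known for linear mixture MDPs (Zhou & Gu, 2022) and linear MDPs (Zhang et al., 2024). All of these models have finite-dimensional features, and the bounds grow with the dimension.

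Kernel methods remove this restriction, but their guarantees grow with the information gain of the kernel (Chowdhury & Gopalan, 2019; Yang et al., 2020). For Sobolev kernels this costs a power of $T$. Hu & Simchi-Levi (2026) show that some such loss is unavoidable when the model is Sobolev jointly in the state and the action.

Anonymous (n.d.), building on Yang & Wang (2020), studies the model
$$P(\tilde s\mid s,a)=\int \mathcal K_1\big(x,(s,a)\big)\,M^*(x,\tilde s)\,dx$$
with an unknown *transition core* $M^*$. Their Theorem 1 states regret $\tilde O(H\sqrt T)$ when the kernel integral operators are bounded below, and they ask whether this condition can be relaxed. As Section 3.4 shows, the condition makes the model finite-dimensional.

We obtain the horizon-free rate for infinite-dimensional instances of this model. Our algorithm learns the dynamics at a slow non-parametric rate, and separately estimates a few linear functionals of the core at the parametric rate. Its weights are designed so that the non-parametric error enters the regret only through its square.

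**Contributions.**

- **Model:** We drop all lower bounds on the kernel operators. We ask only that action contrasts and next-state densities be approximable by subspaces. The state kernel is arbitrary.
- **Method:** We intersect an infinite-dimensional confidence ball with debiased moment constraints, built from lagged weights and an online estimate of the non-parametric component.
- **Theory:** We prove regret $\tilde O(k(d+k^2)\sqrt{HT}+\omega HT)$, and a matching lower bound for fixed $k$. This improves the theorem of Anonymous (n.d.) by a factor $\sqrt H$ under weaker hypotheses.

### 1.1 Related Literature

The closest bound is that of Zhou & Gu (2022). If the features have finite dimension $d_1$, the model is a linear mixture of dimension $d_1k$, for which their rate is $\tilde O(d_1k\sqrt{HT})$. The gain of $\sqrt H$ in finite dimension is thus essentially theirs. We replace $d_1$ by $d+k^2$ and allow $d_1=\infty$. The horizon-free bounds of Huang et al. (2024) depend on the eluder dimension and covering number of the whole model class, which our assumptions do not control. Low-dimensional next-state laws are related to low Bellman rank, but the guarantees for that setting (Dong et al., 2020; Du et al., 2021) carry additional powers of $H$. We know of no earlier $\tilde O(\sqrt{HT})$ bound that allows an arbitrary bounded state kernel.

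Several ingredients come from earlier work.

- Separating action effects from a baseline is the idea behind semiparametric bandits (Greenewald et al., 2017; Krishnamurthy et al., 2018). Making a nuisance error second order is the principle of debiased estimation (Chernozhukov et al., 2018).
- Our Hilbert-norm ball is a version of the ball of Anonymous (n.d.), with value functions as regression targets as in Ayoub et al. (2020).
- Testing an optimistic policy on blocks of doubling length follows Dong et al. (2020). Counting determinant doublings follows Abbasi-Yadkori et al. (2011).
- The loss bound for gradient descent goes back to Cesa-Bianchi et al. (1996). Lemma 3 is in the spirit of the pathwise martingale inequalities of Beiglböck & Siorpaes (2015).

The new steps are the weights of Lemma 3, their use in Lemmas 4 and 5, and the infinite-dimensional counting argument of Lemma 6.

## 2 BACKGROUND AND PROBLEM SET-UP

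### 2.1 Problem Formulation

An episodic MDP consists of a state space $\mathcal S$, an action space $\mathcal A$, an unknown transition law $P$, a horizon $H$, an initial state $s_0$, and known rewards $r_h:\mathcal S\times\mathcal A\to[0,1]$. The rewards are arbitrary and may depend on the stage $h$. We write $z=(s,a)$ and $(PV)(z)=\mathbb E_{s'\sim P(\cdot|z)}V(s')$, and denote the optimal value functions by $V_h^*$. As usual, we assume that optimal Markov policies exist and that all selections are measurable.

**Definition 1.** The regret after $T=NH$ steps is
$$\mathrm{Regret}(T)=\mathbb E\sum_{n=1}^N\Big(V_1^*(s_0)-\sum_{h=1}^H r_h(s_{n,h},a_{n,h})\Big).$$

### 2.2 MDP Model with Reproducing Kernel Hilbert Space

Let $\mathcal K_1$ and $\mathcal K_2$ be kernels on $\mathcal S\times\mathcal A$ and $\mathcal S$, with RKHSs $\mathcal H_1$ and $\mathcal H_2$. The two domains carry finite measures $\mu_1,\mu_2$ with separable $L^2$ spaces. Put $\Phi_z=\mathcal K_1(\cdot,z)$. For a core $M\in L^2(\mu_1)\otimes L^2(\mu_2)$, define
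$$P_M(\cdot\mid z)=\int\Phi_z(x)M(x,\cdot)\,d\mu_1(x).$$
Unmarked norms and inner products of functions are those of $L^2$. Thus $(P_MV)(z)=\langle\Phi_z\otimes V,M\rangle$.

**Assumption 1** (embedding). The transition density with respect to $\mu_2$ is $P_{M^*}$. Moreover $\mu_2(\mathcal S)=1$, $\sup_z\|\Phi_z\|\le1$, and $\|M^*\|\le B$ for a known $B\ge1$.

**Remark.** After rescaling, this follows from Assumption 1 of Anonymous (n.d.) and the upper bounds in their Assumption 2. Theorem 1 below does not use the RKHS norm of $M^*$.

### 2.3 Action Contrasts

Fix a reference action $a_\circ$ and split the features as
$$\Phi_z=\Phi^\circ_s+\Gamma_z,\qquad \Phi^\circ_s:=\Phi_{(s,a_\circ)}.$$
We call $\Gamma_z$ the *action contrast*. The algorithm takes as input a subspace $E\subset L^2(\mu_1)$ of dimension $d$ and a subspace $F\subset L^2(\mu_2)$ of dimension $k\ge1$. Writing $\Pi$ for orthogonal projections, set
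$$\tilde\Phi_z=\Phi_s^\circ+\Pi_E\Gamma_z,\qquad 
\mathbb U=\Big(E+\mathbb R\Phi^\circ_{s_0}+\Big\{\int\Phi_s^\circ f(s)\,d\mu_2(s):f\in F\Big\}\Big)\otimes F .$$
The space $\mathbb U$ is known and has dimension at most $k(d+k+1)$.

Let $\mathfrak M$ be the set of cores $M$ with $\|M\|\le B$ such that every $P_M(\cdot|z)$ is a probability density within distance $1/T$ of $F$.

## 3 RL EXPLORATION IN RKHS

### 3.1 Estimating the Transition Core

Episodes are grouped into blocks. In block $j$ the agent holds a core $M_j\in\mathfrak M$ and plays its optimal policy for $n_j$ episodes. Let $\mathcal T_j\subset[T]$ be the steps of the block. Let $V_h$ be the optimal value function of $M_j$ **divided by $H$**, with $V_{H+1}=0$. For a step $t\in\mathcal T_j$ at stage $h$, with next state $s'$, define
$$v_t=\Pi_FV_{h+1},\qquad X_t=\Phi_{z_t}\otimes v_t,\qquad \tilde X_t=\tilde\Phi_{z_t}\otimes v_t,$$
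$$Y_t=V_{h+1}(s'),\qquad \delta_t=Y_t-(P_{M_j}V_{h+1})(z_t).$$

**Weights.** Inside one episode, index these quantities by the stage. Put $Z_0=V_1(s_0)$ and $Z_h=Z_{h-1}+\delta_h$. The Bellman equation of $M_j$ gives
$$Z_h=\frac1H\sum_{i\le h}r_i(s_i,a_i)+V_{h+1}(s_{h+1})\in[0,1].$$
So $Z_0$ is the predicted normalized return and $Z_H$ is the realized one. Define
$$u_0=\frac1N,\qquad u_h=u_{h-1}\Big(1+\frac{\delta_h^2}4\Big),\qquad W_h=(1+2u_{h-1}Z_{h-1})\,\mathbf 1\{u_{h-1}<1\}.\tag{1}$$
The algorithm uses the *lagged* weights $w_1=W_1$ and $w_h=W_{h-1}$ for $h\ge2$, together with $\chi_h=\mathbf 1\{w_h>0\}$.

**Regression residual.** The first statistic is the residual of the least-squares normal equations:
$$R_j(M)=n_j^{-1/2}\sum_{t\in\mathcal T_j}\chi_t\big(\langle X_t,M\rangle-Y_t\big)X_t .$$

**Debiased residual.** The component of a candidate core in $\mathbb U^\perp$ can overfit the data, so we replace it by an online estimate. For $\vartheta\in\mathbb U$ with $\|\vartheta\|\le B$, set $\nu_1=\nu_2=0$ and
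$$\rho_t(\vartheta)=\chi_t\big(\langle\tilde X_t,\vartheta+\nu_t\rangle-Y_t\big),\qquad 
\nu_{t+2}=\mathrm{Proj}\Big(\nu_t-\tfrac14\rho_t(\vartheta)\tilde X_t\Big).\tag{2}$$
Here $\mathrm{Proj}$ is the projection onto the ball of radius $B$ in $\mathbb U^\perp$, and $\nu_t$ depends on $\vartheta$. The delay in (2) fixes $\nu_t$ before the state at step $t$ is drawn. With $\vartheta=\Pi_{\mathbb U}M$, let
$$S_j(M)=n_j^{-1/2}\sum_{t\in\mathcal T_j}w_t\big(\rho_t(\vartheta)+\langle X_t-\tilde X_t,M\rangle\big),\qquad 
Q_j(M)=n_j^{-1}\sum_{t\in\mathcal T_j}\rho_t(\vartheta)^2 .$$

### 3.2 Upper Confidence RL with Debiased Balls

Given parameters $J,\beta,\tau$, the confidence set before block $j$ is
$$\mathcal B_j=\Big\{M\in\mathfrak M:\ \Big\|\sum_{i<j}R_i(M)\Big\|\le\beta,\quad \sum_{i<j}S_i(M)^2\le\beta^2,\quad Q_i(M)\le\frac{\beta^2}J\ \text{ for all }i<j\Big\}.$$

**Algorithm 1: Debiased RKHS-RL.** Start with $j=1$, and stop as soon as $N$ episodes have been played.

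1. Choose $M\in\mathcal B_j$ whose normalized optimal value at $s_0$ is within $1/N$ of the supremum over $\mathcal B_j$. If $\mathcal B_j$ is empty, choose any $M\in\mathfrak M$. Set $n=J$.
2. Play block $j$ with $M_j=M$ and $n_j=n$. Compute the shortfall $G_j=n^{-1/2}\sum(Z_0-Z_H)$, summed over the episodes of the block.
3. If $G_j>\tau$, say that block $j$ *rejects*, increase $j$ by one, and go to step 1. Otherwise increase $j$ by one, double $n$, and go to step 2.

An *epoch* is the run of blocks that follows one execution of step 1.

**Remark.** Step 1 is a non-convex optimization problem. Our guarantee is statistical, and we do not claim computational efficiency.

### 3.3 Regret Bounds

**Assumption 2** (approximation). For a known $\omega\ge0$ and all $z$,
$$\mathrm{dist}(\Gamma_z,E)\le\omega,\qquad \mathrm{dist}\big(P(\cdot|z),F\big)\le 1/T .$$

**Remark.** Nothing is assumed about the spectrum or the span of the state features $\Phi^\circ_s$.

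**Assumption 3** (choice of parameters). Let $L=\lceil\log_2 2T\rceil$ and $D=k(d+k^2)+\omega\sqrt{HT}$. For sufficiently large absolute constants $C_1,C_2,C_3$,
$$J=\lceil C_1L^2D\rceil,\qquad\beta=C_2BL\sqrt J,\qquad\tau=C_3B\beta .$$

**Theorem 1.** *Under Assumptions 1–3, for all $H$ and $N$, Algorithm 1 satisfies*
$$\mathrm{Regret}(T)\le CB^2L^3\Big(k(d+k^2)\sqrt{HT}+\omega HT\Big),$$
*where $C$ is an absolute constant.*

**Proof sketch.** (a) With the weights (1), the shortfall of a block is at most a linear function of the error $M_j-M^*$ plus a quadratic one, with no factor of $H$. Because the weights are lagged, the linear function essentially lives on $\mathbb U$. (b) On past blocks, the statistics $S_i$ control the linear term and the statistics $R_i$ control the quadratic term. (c) Only $\tilde O(D)$ blocks escape the control given by their predecessors, so there are only $\tilde O(D)$ epochs. The complete proof is in Appendices A–E.

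### 3.4 The Finite-Dimensional Case and Beyond

**Corollary 1.** *Under Assumptions 1 and 2 of Anonymous (n.d.), Algorithm 1 has regret $\tilde O(\sqrt{HT})$.*

*Proof.* Let $A_1,A_2$ be the integral operators of the two kernels. Their Assumption 2 provides constants $c_*,C_*>0$ with the following properties:

- Both operators have Hilbert–Schmidt norm at most $C_*$.
- $\|A_2f\|\ge c_*\|f\|$ on $\mathcal H_2$.
- $\|(A_1\otimes A_2)g\|\ge c_*\|g\|$ on $\mathcal H_1\otimes\mathcal H_2$.

Taking $g$ to be a product gives $\|A_1f\|\ge(c_*/C_*)\|f\|$ on $\mathcal H_1$. Summing squares over an orthonormal family shows that, as subspaces of $L^2$, $\dim\mathcal H_2\le C_*^2/c_*^2$ and $\dim\mathcal H_1\le C_*^4/c_*^2$. Apply Theorem 1 with $E=\mathcal H_1$, $F=\mathcal H_2$ and $\omega=0$. ∎

**Corollary 2.** *Let $\mathcal S$ and $\mathcal A$ be cubes of fixed dimension, and let*
$$\mathcal K_1(z,z')=\mathcal K_S(s,s')+\mathcal K_I(z,z'),$$
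*where $\mathcal K_S$ is any bounded kernel. Suppose that each of $\mathcal K_I$ and $\mathcal K_2$ is Gaussian or has finite rank. Under Assumption 1 and a known bound on $\|M^*\|_{\mathcal H_1\otimes\mathcal H_2}$, Algorithm 1 has regret $\tilde O(\sqrt{HT})$.*

*Proof.* The kernel $\mathcal K_S$ cancels in $\Gamma_z$. Truncating a power series at degree $O(\log T)$ writes a Gaussian kernel on a cube as a kernel of rank $\mathrm{polylog}(T)$ plus a positive semidefinite kernel bounded by any prescribed inverse polynomial in $T$. This gives $E$ with $d=\mathrm{polylog}(T)$ and $\omega=1/T$. It also approximates any fixed ball of $\mathcal H_2$ within $1/T$ by a space $F$ of dimension $\mathrm{polylog}(T)$. The densities $P(\cdot|z)$ lie in such a ball, since the functionals $f\mapsto\langle\Phi_z,f\rangle$ are uniformly bounded on $\mathcal H_1$. ∎

For example, $\mathcal K_S$ may be a Matérn kernel of any order, whose information gain grows polynomially in $T$.

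## 4 LOWER BOUND

The next result adapts the hypercube and two-state constructions of Dani et al. (2008) and Zhou et al. (2021).

**Theorem 2.** *Let $H\ge2$ and $\varepsilon\in(0,1]$, and let $m$ be an integer with $1\le m\le\min\{\sqrt N,\varepsilon\sqrt{HT}\}$. There are kernels with $\dim\mathcal H_2=2$, whose contrasts have norm at most $\varepsilon$ and span $m$ dimensions, with the following property. Every algorithm has regret at least $m\sqrt{HT}/1400$ on some MDP satisfying Assumption 1 with $B=5$ and $M^*\in\mathcal H_1\otimes\mathcal H_2$.*

**Corollary 3.** *Fix $B\ge5$ and $k\ge2$. Let $H\ge2$, and let $1\ge\omega_0\ge\omega_1\ge\cdots\ge0$ with $\omega_0\sqrt{HT}\ge1$. Consider the problems for which, for every $d$, Assumption 2 holds with $\omega=\omega_d$ and some $E$ of dimension at most $d$. Their minimax regret, in the worst case over kernels, is*
$$\tilde\Theta\Big(\min\Big\{T,\ \min_{d\ge0}\big[(d+1)\sqrt{HT}+\omega_dHT\big]\Big\}\Big).$$

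*Proof.* Theorem 1 gives the upper bound. For the lower bound, take the largest $m$ with $m\le\min\{\sqrt N,\omega_{m-1}\sqrt{HT}\}$, and apply Theorem 2 with $\varepsilon=\omega_{m-1}$. By maximality, either $T$ or $\omega_mHT$ is less than $(m+1)\sqrt{HT}$. The displayed minimum is therefore at most $4m\sqrt{HT}$. ∎

For $\omega_d=(d+1)^{-q}$, the rate is $\min\{T,(HT)^{(q+2)/(2q+2)}\}$. In particular, the condition on the contrasts cannot simply be removed.

## 5 SUMMARY

The regularity condition of the RKHS transition-core model can be relaxed while the regret improves from $\tilde O(H\sqrt T)$ to the optimal $\tilde O(\sqrt{HT})$. Only the action contrasts and the next-state densities need low-dimensional approximations. For fixed $k$ and $B$, our bound is tight up to logarithms in the horizon, the number of steps and the approximation profile of the contrasts. We leave open the optimal dependence on $k$ and $B$, whether the same rate holds for rough next-state kernels, and whether it can be attained efficiently.

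## REFERENCES

Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Anonymous. Exploring the state and action space in reinforcement learning with infinite-dimensional confidence balls. Manuscript under double-blind review, n.d.

A. Ayoub, Z. Jia, C. Szepesvári, M. Wang, L. Yang. Model-based reinforcement learning with value-targeted regression. *ICML*, 2020.

M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.

M. Beiglböck, P. Siorpaes. Pathwise versions of the Burkholder–Davis–Gundy inequality. *Bernoulli*, 2015.

N. Cesa-Bianchi, P. Long, M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Transactions on Neural Networks*, 1996.

V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 2018.

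S. R. Chowdhury, A. Gopalan. Online learning in kernelized Markov decision processes. *AISTATS*, 2019.

V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

K. Dong, J. Peng, Y. Wang, Y. Zhou. $\sqrt n$-regret for learning in Markov decision processes with function approximation and low Bellman rank. *COLT*, 2020.

S. Du et al. Bilinear classes: A structural framework for provable generalization in RL. *ICML*, 2021.

K. Greenewald, A. Tewari, S. Murphy, P. Klasnja. Action centered contextual bandits. *NeurIPS*, 2017.

H. Hu, D. Simchi-Levi. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.

J. Huang, H. Zhong, L. Wang, L. Yang. Horizon-free and instance-dependent regret bounds for reinforcement learning with general function approximation. *AISTATS*, 2024.

A. Krishnamurthy, Z. S. Wu, V. Syrgkanis. Semiparametric contextual bandits. *ICML*, 2018.

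S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statistics & Probability Letters*, 2017.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

L. Yang, M. Wang. Reinforcement learning in feature space: Matrix bandit, kernels, and regret bound. *ICML*, 2020.

Z. Yang, C. Jin, Z. Wang, M. Wang, M. Jordan. Provably efficient reinforcement learning with kernel and neural function approximations. *NeurIPS*, 2020.

Z. Zhang, X. Ji, S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*, 2021.

Z. Zhang, J. Lee, Y. Chen, S. Du. Horizon-free regret for linear Markov decision processes. *ICLR*, 2024.

D. Zhou, Q. Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. *NeurIPS*, 2022.

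D. Zhou, Q. Gu, C. Szepesvári. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*, 2021.

## A CONVENTIONS AND TOOLS

If $N\le J$, $\omega>1/H$ or $B>T$, Theorem 1 follows from $\mathrm{Regret}(T)\le T$. We exclude these cases. In particular, $\|X_t\|\le1$ and $\|\tilde X_t\|\le2$. In the appendices, $C$ denotes absolute constants that do not depend on $C_1,C_2,C_3\ge2$. A block is *complete* if all of its $n_j$ episodes are played.

Let $\mathcal F_t$ be generated by $z_1,\dots,z_t$, and write $\mathbb E_t=\mathbb E[\cdot|\mathcal F_t]$. The last transition of an episode is never used, because $V_{H+1}=0$. Consequently:

- The index, core and planned length of the block containing $t$ are $\mathcal F_{t-1}$-measurable, as are $v_t,w_t,\chi_t,\nu_t$.
- $X_t,\tilde X_t,W_t$ are $\mathcal F_t$-measurable.
- $Y_t,\delta_t,\rho_t$ are $\mathcal F_{t+1}$-measurable.

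Given $\mathcal F_{t-1}$, the state at step $t$ either equals $s_0$ or has a density within $1/T$ of $F$. The definitions of $\mathbb U$ and $\mathfrak M$ therefore give, for all $M\in\mathfrak M$,
$$\mathrm{dist}(\mathbb E_{t-1}\tilde X_t,\mathbb U)\le\tfrac1T,\qquad \|X_t-\tilde X_t\|\le\omega,\qquad \big|\langle X_t,M\rangle-(P_MV_{h+1})(z_t)\big|\le\tfrac1T.\tag{3}$$
The analysis uses the following vector and quadratic form:
$$g_j=n_j^{-1/2}\sum_{t\in\mathcal T_j}w_t\,\mathbb E_{t-1}X_t,\qquad q_j(e)=n_j^{-1/2}\sum_{t\in\mathcal T_j}\chi_t\,\mathbb E_{t-1}\big[\langle X_t,e\rangle^2\big].$$

**Lemma 1.** *Let $\xi_1,\dots,\xi_T$ take values in a separable Hilbert space, be adapted to a filtration $(\mathcal G_t)$, and satisfy $\|\xi_t\|\le b$. Write $\mathbb E'_t=\mathbb E[\cdot|\mathcal G_{t-1}]$. For $\ell\ge1$, the following hold with probability at least $1-CTe^{-\ell}$.*

*(a) For all $m\le T$, each of $\sum_{t\le m}\|\xi_t\|^2$ and $\sum_{t\le m}\mathbb E_t'\|\xi_t\|^2$ is at most twice the other plus $2b^2\ell$.*

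*(b) For all $m\le T$, $\ \big\|\sum_{t\le m}(\xi_t-\mathbb E_t'\xi_t)\big\|\le C\big(\ell\sum_{t\le m}\|\xi_t\|^2\big)^{1/2}+Cb\ell$.*

*(c) $\sum_{t\le T}\mathbb E'_t[\xi_t\otimes\xi_t]\preceq2\sum_{t\le T}\xi_t\otimes\xi_t+2b^2\ell I$.*

*Part (b) also holds if $\xi_t$ is only $\mathcal G_{t+1}$-measurable.*

*Proof.* Scale so that $b=1$.

(a) On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Apply Ville's inequality to the two resulting exponential supermartingales.

(b) We use Theorem 3.4 of Pinelis (1994). If a Hilbert-valued martingale has increments bounded by $a$ and total conditional variance at most $v$, its norm ever exceeds $x$ with probability at most $2\exp(-x^2/(2v+2ax/3))$. Apply this with $a=2$, for each $v\in[T]$, to the martingale stopped just before its conditional variance exceeds $v$. Then use (a). For the final assertion of the lemma, treat odd and even $t$ separately.

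(c) In finite dimension, Corollary 3.3 of Tropp (2012) states that $\mathbb E\operatorname{tr}e^{A+Z}\le\operatorname{tr}e^{A+\log\mathbb Ee^Z}$ for a fixed symmetric $A$ and a random symmetric $Z$. We have $\log\mathbb E_t'e^{-\xi_t\otimes\xi_t}\preceq-\frac12\mathbb E_t'[\xi_t\otimes\xi_t]$. By iteration, the matrix
$$\Xi=\sum_t\big(\tfrac12\mathbb E'_t[\xi_t\otimes\xi_t]-\xi_t\otimes\xi_t\big)$$
satisfies $\mathbb E\operatorname{tr}(e^\Xi-I)\le0$. As in Minsker (2017), subtract the linear term to get $\mathbb E\operatorname{tr}(e^\Xi-I-\Xi)\le T$. Markov's inequality gives $\mathbb P(\lambda_{\max}(\Xi)>\ell)\le T/(e^\ell-1-\ell)$. This bound is dimension-free, so it passes to the limit along increasing finite-dimensional compressions. ∎

To apply Lemma 1 to block $j$, we multiply $\xi_t$ by $\mathbf 1\{t\in\mathcal T_j\}$. Unless stated otherwise, we take $\ell=CL$, which permits a union bound over $j\le J<T$.

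**Lemma 2.** *Let $\lambda\ge1$ and $\lambda I\preceq A_1\preceq A_2\preceq\dots\preceq\lambda I+A$, with $A$ of trace class. For any orthogonal projection $\Pi$ of rank $m$, the number of indices $i$ with $A_{i+1}\not\preceq2A_i$ is at most*
$$2m\ln(1+\operatorname{tr}A)+2\lambda^{-1}\operatorname{tr}\big((I-\Pi)A\big).$$

*Proof.* Each such index at least doubles the nondecreasing Fredholm determinant $\det(A_i/\lambda)$, which lies between $1$ and $\det(I+A/\lambda)$. Each of the $m$ largest eigenvalues of $A$ is at most $\operatorname{tr}A$. By Ky Fan's principle, the others sum to at most $\operatorname{tr}((I-\Pi)A)$. Take logarithms and use $\ln(1+x)\le x$. ∎

## B THE SHORTFALL OF A BLOCK

**Lemma 3.** *In every episode, $0\le w_h,W_h\le3\chi_h$ and $\sum_h\chi_h\delta_h^2\le5\ln N+2$. Moreover,*
$$Z_0-Z_H\le\frac4N-\sum_hW_h\delta_h-\frac1{17}\sum_h(W_h-w_h)^2 .$$

*Proof.* Let $\kappa$ be the first $h$ with $u_h\ge1$, or $H$ if there is none. Then $W_h\in[1,3]$ for $h\le\kappa$ and $W_h=0$ afterwards, so $\chi_h=\mathbf 1\{h\le\kappa+1\}$. Since $u_{\kappa-1}<1$ and $\ln(1+x/4)\ge x/5$ on $[0,1]$, we have $\sum_{h<\kappa}\delta_h^2\le5\ln N$. Together with $|\delta_h|\le1$, this proves the first two claims.

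For $h\le\kappa$,
$$\begin{aligned}u_h(2-Z_h^2)-u_{h-1}(2-Z_{h-1}^2)&=u_{h-1}\Big(\tfrac14\delta_h^2(2-Z_h^2)-2Z_{h-1}\delta_h-\delta_h^2\Big)\\&\le-(W_h-1)\delta_h-2(u_h-u_{h-1}).\end{aligned}$$
The left side sums to at least $u_\kappa-2u_0$. Hence $Z_0-Z_\kappa\le4/N-\sum_hW_h\delta_h-3u_\kappa$. Also $Z_\kappa-Z_H\le\mathbf 1\{\kappa<H\}\le u_\kappa$. It remains to show that $\sum_h(W_h-w_h)^2\le34u_\kappa$.

For $2\le h\le\kappa$,
$$|W_h-w_h|\le2(u_{h-1}-u_{h-2})+2u_{h-2}|\delta_{h-1}|\le\tfrac52u_{h-2}|\delta_{h-1}| .$$
As $u_{h-2}<1$, the square of this is at most $25(u_{h-1}-u_{h-2})$. These terms sum to at most $25u_\kappa$. The only other nonzero term is $h=\kappa+1\le H$, which contributes at most $9\le9u_\kappa$. ∎

**Lemma 4.** *With probability at least $1-1/T$, every complete block $j\le J$ satisfies*
$$G_j\le\langle g_j,e_j\rangle+17\,q_j(e_j)+CL,\qquad e_j:=M_j-M^*.$$

*Proof.* All sums run over $\mathcal T_j$, and $n=n_j$. Put $f_t=-\mathbb E_t\delta_t\in[-1,1]$. By (3), $|f_t-\langle X_t,e_j\rangle|\le2/T$. Lemma 3 gives $\sum\chi_t\delta_t^2\le CnL$ and
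$$\sqrt n\,G_j\le4-\sum w_t\delta_t-\sum(W_t-w_t)\delta_t-\tfrac1{17}\sum(W_t-w_t)^2 .$$

Apply Lemma 1(b) to $w_t\delta_t$, centered by $\mathbb E_{t-1}$:
$$-\sum w_t\delta_t\le\sqrt n\,\langle g_j,e_j\rangle+CL\sqrt n .$$
Apply it to $(W_t-w_t)\delta_t$, centered by $\mathbb E_t$, and use Young's inequality:
$$\begin{aligned}-\sum(W_t-w_t)\delta_t&\le\sum(W_t-w_t)f_t+CL\sqrt n\\&\le\tfrac1{17}\sum(W_t-w_t)^2+\tfrac{17}4\sum\chi_tf_t^2+CL\sqrt n .\end{aligned}$$
Finally, Lemma 1(a) gives
$$\sum\chi_tf_t^2\le2\sum\chi_t\mathbb E_{t-1}f_t^2+CL\le4\sqrt n\,q_j(e_j)+CL.$$
Combine these bounds and divide by $\sqrt n$. ∎

## C THE CONFIDENCE SETS

**Lemma 5.** *If $C_2$ is large enough, the following holds with probability at least $1-1/T$. For every block $j\le J$ that is started, $M^*\in\mathcal B_j$. Moreover, for every $M\in\mathcal B_j$, the error $e=M-M^*$ satisfies*
$$\sum_{i<j}\langle g_i,e\rangle^2\le C\beta^2,\qquad\sum_{i<j}q_i(e)\le CB\beta .$$

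*Proof.* **Step 1: the regression residual of $M^*$.** Let $\eta_t=\chi_t(\mathbb E_tY_t-Y_t)$. Since $Y_t-\delta_t$ is $\mathcal F_t$-measurable, $\mathbb E_t\eta_t^2\le\mathbb E_t[\chi_t\delta_t^2]$. Two applications of Lemma 1(a), followed by Lemma 3, give
$$\sum_{t\in\mathcal T_i}\eta_t^2\le Cn_iL\qquad(i\le J).\tag{4}$$
Apply Lemma 1(b) to the martingale differences $n_i^{-1/2}\eta_tX_t$, $t\in\mathcal T_i$, over the first $J$ blocks. By (3) and (4),
$$\Big\|\sum_{i<j}R_i(M^*)\Big\|\le CL\sqrt J.$$

**Step 2: the squared residual of $M^*$.** Take $\vartheta=\Pi_{\mathbb U}M^*$ in (2). Put $\nu^*=M^*-\vartheta$ and $\tilde\eta_t=\chi_t(\langle\tilde X_t,M^*\rangle-Y_t)$. Then $\rho_t\langle\tilde X_t,\nu_t-\nu^*\rangle=\rho_t(\rho_t-\tilde\eta_t)$. The point $\nu^*$ lies in the ball onto which we project, so
$$\|\nu_{t+2}-\nu^*\|^2-\|\nu_t-\nu^*\|^2\le-\tfrac12\rho_t(\rho_t-\tilde\eta_t)+\tfrac14\rho_t^2\le-\tfrac18\rho_t^2+\tfrac12\tilde\eta_t^2 .$$
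Summing over a block gives $\sum\rho_t^2\le64B^2+4\sum\tilde\eta_t^2$. By (3), $|\tilde\eta_t-\eta_t|\le B\omega+1/T\le2B/H$. Hence (4) yields $Q_i(M^*)\le CB^2L$.

**Step 3: a uniform deviation bound.** We claim that, for all $j\le J$ and all $M$ with $\|M\|\le B$,
$$\Big(\sum_{i<j}\big(S_i(M)-\langle g_i,M-M^*\rangle\big)^2\Big)^{1/2}\le C\sqrt{J\max_{i<j}Q_i(M)}+CB\sqrt{JL}.\tag{5}$$
Let $\vartheta=\Pi_{\mathbb U}M$. The vector $\vartheta+\nu_t-M$ is $\mathcal F_{t-1}$-measurable, lies in $\mathbb U^\perp$, and has norm at most $2B$. So (3) gives
$$\Big|\mathbb E_{t-1}\big[\rho_t(\vartheta)+\langle X_t-\tilde X_t,M\rangle\big]-\langle\mathbb E_{t-1}X_t,M-M^*\rangle\Big|\le\frac{3B}T .$$
These errors contribute at most $9B$ to the left side of (5). Two centered sums remain.

For the first, apply Lemma 1(b) on each block to $w_t(X_t-\tilde X_t)$, whose norm is at most $3/H$. As $n_i\ge L$, the centered sum has norm at most $C\sqrt{n_iL}$. Its contribution to (5) is at most $CB\sqrt{JL}$, uniformly in $M$.

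For the second, fix $\alpha$ in a $\frac12$-net of the unit sphere of $\mathbb R^J$, and fix $\vartheta$ in a $(B/T^2)$-net of the ball of radius $B$ in $\mathbb U$. There are at most $5^J(3T^2)^{\dim\mathbb U}\le e^{CJ}$ such pairs. Apply Lemma 1(b), centered by $\mathbb E_{t-1}$ and with $\ell=CJ$, to
$$\xi_t=\alpha_in_i^{-1/2}w_t\rho_t(\vartheta)\qquad(t\in\mathcal T_i,\ i\le J).$$
Since $|\rho_t|\le5B$ and $n_i\ge J$, we have $|\xi_t|\le15B/\sqrt J$. The sum of $\xi_t^2$ over blocks $i<j$ is at most $9\max_{i<j}Q_i$. The centered sum is therefore at most $C\sqrt{J\max_{i<j}Q_i}+CB\sqrt J$. Maximizing over $\alpha$ bounds the Euclidean norm over blocks, up to a factor $2$.

It remains to pass from the net to a general $\vartheta$. The update (2) is nonexpansive in $\nu_t$ and $1$-Lipschitz in $\vartheta$, because $\|\tilde X_t\|^2\le4$. By induction, $\rho_t$ is $2T$-Lipschitz in $\vartheta$ on every sample path. Moving to the nearest net point changes each $\rho_t$, and its conditional mean, by at most $2B/T$. This changes the left side of (5) by at most $CB$, and each $\sqrt{Q_i}$ by at most $2B$. So (5) holds.

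**Step 4: conclusion.** Step 2 and (5) give $\sum_{i<j}S_i(M^*)^2\le CB^2JL$. With Steps 1 and 2, this shows that $M^*\in\mathcal B_j$ for large $C_2$.

Now let $M\in\mathcal B_j$. The constraints on $S_i$ and $Q_i$, together with (5), give the first claimed inequality. For the second, Lemma 1(c) applied to $\chi_tX_t$ on block $i$ gives
$$q_i(e)\le2\langle R_i(M)-R_i(M^*),e\rangle+CL\|e\|^2/\sqrt{n_i}.$$
Sum over $i<j$, using $\|e\|\le2B$ and $n_i\ge J$. The result is at most $8B\beta+CB^2L\sqrt J\le CB\beta$. ∎

## D COUNTING THE EXCEPTIONAL BLOCKS

**Lemma 6.** *There is an absolute constant $C_0$ such that the following holds on every sample path. Let $\mathcal J\subset[J]$ be any set of complete blocks. All but at most $C_0LD$ indices $j\in\mathcal J$ satisfy, for every core $e$,*
$$\langle g_j,e\rangle^2\le J\|e\|^2+\sum_{i\in\mathcal J,\,i<j}\langle g_i,e\rangle^2,\qquad 
q_j(e)\le49\Big(2\sqrt J\|e\|^2+\sum_{i\in\mathcal J,\,i<j}q_i(e)\Big).\tag{6}$$

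*Proof.* Relabel the blocks of $\mathcal J$ as $1,2,\dots$ in order.

**The linear term.** We have $\sum_i\|g_i\|^2\le9T^2$. By (3),
$$\sum_i\mathrm{dist}(g_i,\mathbb U)^2\le9NH^2(\omega+1/T)^2\le9D^2 .$$
Apply Lemma 2 to $A_j=JI+\sum_{i<j}g_i\otimes g_i$, with $\lambda=J\ge D$ and $\Pi=\Pi_{\mathbb U}$. All but $CLD$ indices satisfy $g_j\otimes g_j\preceq A_j$, which is the first inequality in (6).

**The quadratic term.** We give the state features and the contrasts separate parameters. For cores $x,y$, define
$$p_i(x,y)=n_i^{-1/2}\sum_{t\in\mathcal T_i}\chi_t\,\mathbb E_{t-1}\Big[\big(\langle\Phi^\circ_{s_t}\otimes v_t,x\rangle+\langle\Gamma_{z_t}\otimes v_t,y\rangle\big)^2\Big],$$
$$\|(x,y)\|_j^2=\sqrt J\big(\|x\|^2+\|y\|^2\big)+\sum_{i<j}p_i(x,y).$$
Since $q_i(e)=p_i(e,e)$, it suffices to prove $\|\cdot\|_{j+1}\le7\|\cdot\|_j$ for all but $CLD$ indices.

*(i) State directions.* Let $f_1,\dots,f_k$ be an orthonormal basis of $F$. The law of $s_t$ given $\mathcal F_{t-1}$ is $c_{t,0}$ times the point mass at $s_0$, plus the density $\sum_lc_{t,l}f_l$, plus a remainder of $L^2$ norm at most $1/T$. Here $c_t\in\mathbb R^{k+1}$ and $\|c_t\|\le B$.

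Define $\zeta_x(s)\in F$ by $\langle\zeta_x(s),v\rangle=\langle\Phi_s^\circ\otimes v,x\rangle$ for $v\in F$, so that $\|\zeta_x(s)\|\le\|x\|$. In $\mathbb R^{k+1}\otimes F\otimes F$, set
$$a_i=n_i^{-1/2}\sum_{t\in\mathcal T_i}\chi_t\,c_t\otimes v_t\otimes v_t,\qquad 
b(x)=\Big(\zeta_x(s_0)^{\otimes2},\ \Big(\int f_l\,\zeta_x^{\otimes2}\,d\mu_2\Big)_{l\le k}\Big).$$
Then
$$\sum_i\big|p_i(x,0)-\langle a_i,b(x)\rangle\big|\le\|x\|^2,\qquad \sum_i\|a_i\|\le BT\le T^2,$$
and Bessel's inequality gives $\|b(x)\|\le2\|x\|^2$.

By Lemma 2 in dimension $(k+1)k^2$, all but $Ck^3L$ indices satisfy $a_j\otimes a_j\preceq I+\sum_{i<j}a_i\otimes a_i$. For these indices,
$$|\langle a_j,b(x)\rangle|\le\|b(x)\|+\sum_{i<j}|\langle a_i,b(x)\rangle| .$$
Since every $p_i$ is nonnegative, it follows that $p_j(x,0)\le3\|x\|^2+\sum_{i<j}p_i(x,0)$. Therefore
$$\|(x,0)\|_{j+1}\le2\|(x,0)\|_j\quad\text{for all }x.\tag{7}$$

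*(ii) Contrast directions.* The map $y\mapsto\min_x\|(x,y)\|_j^2$ is the quadratic form of a Schur complement $\Lambda_j$, and $\Lambda_j$ increases with $j$. Taking $x=0$ for the upper bound, we have $\sqrt JI\preceq\Lambda_j\preceq\sqrt JI+A$, where $A$ is the operator of the form $\sum_ip_i(0,y)$.

We have $\operatorname{tr}A\le4T$. The trace of $A$ off $E\otimes F$ is at most
$$\omega^2H\sum_i\sqrt{n_i}\le\omega^2H\sqrt{JN}\le D\sqrt J .$$
By Lemma 2 with $\lambda=\sqrt J$, all but $CLD$ indices satisfy $\Lambda_{j+1}\preceq2\Lambda_j$.

*(iii) Combination.* Let $j$ satisfy the conclusions of both (i) and (ii). Given $(x,y)$, let $x'$ minimize $\|(\cdot,y)\|_{j+1}$. Then
$$\|(x',y)\|_j\le\|(x',y)\|_{j+1}\le\sqrt2\,\|(x,y)\|_j.$$
By (7) and the triangle inequality,
$$\|(x,y)\|_{j+1}\le\|(x',y)\|_{j+1}+2\|(x-x',0)\|_j\le(2+3\sqrt2)\|(x,y)\|_j\le7\|(x,y)\|_j .\qquad∎$$

## E PROOF OF THEOREM 1

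Given the past, the episodes of a block are independent and identically distributed. By Hoeffding's inequality, with probability at least $1-1/T$, the average of $Z_H$ in every complete block $j\le J$ is within $\tau/\sqrt{n_j}$ of its conditional mean. We work on this event and on the events of Lemmas 4 and 5. Their complements contribute at most $3$ to the regret.

**There are at most $J$ blocks.** Let $\mathcal J$ be the set of rejecting blocks among the first $J$, and take $j\in\mathcal J$. The core $M_j$ was chosen after all earlier blocks of $\mathcal J$ had ended. So the bounds of Lemma 5 hold for $e_j$ when summed over those blocks.

If $j$ satisfied (6), we would have $\langle g_j,e_j\rangle\le C\beta$ and $q_j(e_j)\le CB\beta$. Lemma 4 would then give $G_j\le CB\beta\le\tau$ for large $C_3$, contradicting rejection. Hence $|\mathcal J|\le C_0LD$ by Lemma 6.

Block lengths double within an epoch, so an epoch has at most $L$ complete blocks. If block $J+1$ were started, we would have $J\le L(C_0LD+1)$. This is false when $C_1>C_0+1$.

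**Regret of an epoch.** Consider an epoch with $N'$ episodes. If it has a single block, then $N'\le J$, and its regret is at most $HN'\le H\tau\sqrt{N'}$.

Otherwise its second-to-last block is complete, does not reject, and has length $n\ge N'/4$. Since $M^*$ was in the confidence set, $Z_0\ge V_1^*(s_0)/H-1/N$. The test and Hoeffding's inequality show that the policy of the epoch is suboptimal by at most
$$H\Big(\frac1N+\frac{2\tau}{\sqrt n}\Big)\le\frac{6H\tau}{\sqrt{N'}} .$$
In both cases the epoch costs at most $6H\tau\sqrt{N'}$.

There are at most $J$ epochs, so the Cauchy–Schwarz inequality gives
$$\mathrm{Regret}(T)\le6H\tau\sqrt{JN}+3=6C_2C_3B^2LJ\sqrt{HT}+3 .$$
Substituting $J=\lceil C_1L^2D\rceil$ proves the theorem. ∎

## F PROOF OF THEOREM 2

**Construction.** Split $\mathcal S=[0,1]$ into halves $\mathcal S_-\ni s_0$ and $\mathcal S_+$, with indicators $\mathbf 1_-$ and $\mathbf 1_+$. Let $\mathcal A=\{\pm1\}^m$, which may be identified with $2^m$ equal subintervals of $[0,1]$. Use uniform probability measures, rewards $r_h(s,a)=\mathbf 1_+(s)$, and
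$$\mathcal K_1(z,z')=\mathbf 1_+(s)\mathbf 1_+(s')+\mathbf 1_-(s)\mathbf 1_-(s')\Big(1+\frac{\varepsilon\,a^\top a'}{2\sqrt m}\Big),\qquad 
\mathcal K_2=\mathbf 1_+\otimes\mathbf 1_++\mathbf 1_-\otimes\mathbf 1_- .$$
Then $\|\Phi_z\|\le1$, and the contrasts have the stated properties.

Let $\Delta=1/(8\sqrt N)$. For $\sigma\in\{\pm1\}^m$, put $\theta_\sigma(a)=\frac1{2H}\big(1+2\sqrt m\,\Delta\,\sigma^\top a/\varepsilon\big)$ and
$$M_\sigma\big((s,a),\tilde s\big)=4\mathcal K_2(s,\tilde s)+4\,\mathbf 1_-(s)\,\theta_\sigma(a)\,(\mathbf 1_+-\mathbf 1_-)(\tilde s).$$
This core lies in $\mathcal H_1\otimes\mathcal H_2$. Since $\|\theta_\sigma\|\le\frac1{2H}+\frac{m\Delta}{H\varepsilon}\le\frac12$, we have $\|M_\sigma\|\le\sqrt8+\sqrt2\le5$.

Integration shows that the next state is uniform within each half, and that $\mathcal S_+$ is absorbing. From $\mathcal S_-$, action $a$ leads to $\mathcal S_+$ with probability
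$$p_\sigma(a)=\frac{1+\Delta\,\sigma^\top a}{2H}\in\Big[\frac3{8H},\frac5{8H}\Big].$$

**Cost of a mistake.** Any policy stays in $\mathcal S_-$ for a whole episode with probability at least $3/8$. So the values of $V^*_{h+1}$ on the two halves differ by at least $\frac38(H-h)$. The optimal action is $\sigma$. At stage $h$ in $\mathcal S_-$, each coordinate with $a_i\ne\sigma_i$ adds at least $3(H-h)\Delta/(8H)$ to the suboptimality gap. The regret is the expected sum of these gaps.

**Frequency of mistakes.** Let $\sigma$ and $\sigma'$ differ only in coordinate $i$. The Kullback–Leibler divergence of one transition is at most
$$\frac{(\Delta/H)^2}{p_{\sigma'}(a)(1-p_{\sigma'}(a))}\le\frac{4\Delta^2}H .$$
Over $T$ steps the divergence is at most $1/16$. By Pinsker's inequality, the two laws of the interaction are within $1/4$ in total variation. Hence, at every step,
$$\mathbb P_\sigma(s\in\mathcal S_-,\,a_i\ne\sigma_i)+\mathbb P_{\sigma'}(s\in\mathcal S_-,\,a_i\ne\sigma_i')\ge\tfrac38-\tfrac14=\tfrac18 .$$

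Averaged over $\sigma$, the regret is therefore at least
$$N\cdot\frac m{16}\cdot\frac{3\Delta}{8H}\cdot\frac{H(H-1)}2\ \ge\ \frac{3\,m\sqrt{HT}}{4096}\ \ge\ \frac{m\sqrt{HT}}{1400}.\qquad∎$$
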